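\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\def\qed{\rule{.08in}{.08in}}

\title{Push-Sum without Linear Structure:\\ Optimal Rates for Averaging and Optimization in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, push-sum computes averages exponentially fast, and primal-dual methods need far fewer communication rounds than subgradient-push. This paper shows that both facts depend on linear structure, and determines the optimal rates in Hadamard spaces, where only geodesics are available. The absolute probability sequence of push-sum yields a proximal-push algorithm which, in every Hadamard space and over time-varying unbalanced directed graphs, converges at a rate of $O(1/\sqrt t)$ for convex functions and $O(1/t)$ for strongly convex functions. The main results prove that these rates cannot be improved. First, no algorithm with proximal oracles is faster, even with randomization, arbitrary query points, unbounded messages, and any prescribed number of oracle calls per round. Second, averaging is already as hard as nonsmooth optimization. Approximating the barycenter of three points in a three-dimensional Hadamard space to accuracy $\varepsilon$ can require $\Omega(1/\varepsilon^2)$ sequential geodesic interpolations, which shows that Sturm's classical algorithm is optimal. Exponential convergence by interpolation fails even for three phylogenetic trees with six leaves.
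\end{abstract}

\section{Introduction}

Push-sum \cite{push} lets a network compute an average when its links are one-way and change with time. It underlies the subgradient-push and stochastic gradient-push algorithms of Nedi\'c and Olshevsky \cite{nedic,nedic2016}. Lin and Liu \cite{linliu} wrote the push-sum ratios as a consensus process and identified its absolute probability sequence explicitly. With this tool they obtained the rates $O(1/\sqrt t)$ and $O(1/t)$ for the two algorithms, which agree with the single-agent rates.

This leaves two matters open. First, agreement with a single agent concerns the number of subgradient evaluations and says nothing about communication. In Euclidean space, $t$ rounds suffice for errors $O(1/t)$ and $O(1/t^2)$ on convex and strongly convex Lipschitz problems \cite{lan,scaman,kovalev}, and push-sum itself converges exponentially fast. These faster methods conserve sums of vectors or extrapolate. Second, the consensus form of push-sum does neither, as it only interpolates between points. In Euclidean space the tool of \cite{linliu} reduces to tracking a sum of vectors, so its reach beyond that case has not been tested.

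The natural setting for both matters is a Hadamard space, that is, a complete geodesic space of nonpositive curvature \cite{bh,bacakbook}. Examples are Hilbert and hyperbolic spaces, positive definite matrices, and the space of phylogenetic trees \cite{bhv}. The average is replaced by the barycenter, also called the Fr\'echet mean. The general methods for computing it move repeatedly along geodesics toward the data \cite{sturm,lim,bacak,mop}, and their squared error after $t$ steps is guaranteed to be $O(1/t)$ \cite{sturm,lim}. Faster methods use coordinates of a particular space, as in \cite{goodwin}. Consensus in curved spaces is studied in \cite{tron,gossip}, and curvature-independent regret bounds for distributed online optimization on Hadamard manifolds appear in \cite{cai,dmi}. To our knowledge, the best possible rates for averaging and for distributed minimization of fixed costs have been unknown, even on a complete graph. We therefore ask:

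\begin{center}
\begin{minipage}{0.92\linewidth}
\centering
{\em How fast can a time-varying, unbalanced, directed network average and optimize without linear structure, and does push-sum attain that speed?}
\end{minipage}
\end{center}

This paper answers the question. On a fixed graph sequence, the number of rounds needed for accuracy $\varepsilon$ is as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
Problem (error measure) & Euclidean spaces & Hadamard spaces\\
\hline
Averaging (distance) & $O(\ln(1/\varepsilon))$ & $\Theta(\varepsilon^{-2})$\\
Convex, Lipschitz (function value) & $O(\varepsilon^{-1})$ & $\Theta(\varepsilon^{-2})$\\
Strongly convex, Lipschitz (function value) & $O(\varepsilon^{-1/2})$ & $\Theta(\varepsilon^{-1})$\\
\hline
\end{tabular}
\end{center}

One push-sum based algorithm attains all three entries of the last column (Theorem~\ref{thm:upper} and Corollary~\ref{cor:mean}). Its messages consist of one point and one scalar, and it uses no information about the network or the curvature. The main contribution is the matching lower bounds. The bound for averaging (Theorem~\ref{thm:hull}) covers all algorithms that perform a bounded number of sequential interpolations per round, with unlimited parallelism. It applies to centralized algorithms too, and so determines the complexity of computing barycenters by interpolation. The bounds for optimization (Theorem~\ref{thm:lower}) are information-theoretic and place no restriction on how points are formed. They rule out any analogue of ADMM or of primal-dual splitting that keeps its Euclidean rate in all Hadamard spaces.

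Several ideas come from earlier work. Proximal steps are the standard way to avoid curvature bounds \cite{bacak}, and implicit updates serve this purpose on manifolds in \cite{dmi}. It is known that repeatedly drawing geodesics need not exhaust a convex hull in finitely many steps \cite{lubiw,lytchak}; Theorem~\ref{thm:hull} finds the exact worst-case order at which this process approaches the barycenter. The proof of Theorem~\ref{thm:lower} follows the scheme of \cite{arjevani,woodworth}, in which two parties uncover a secret by turns, and applies it to the classical slow example for alternating projections. That negative curvature obstructs acceleration was discovered in \cite{hamilton,cb}. Those results concern a single function with a gradient oracle, a problem that one long proximal step solves.

\section{Push-Sum}\label{sec:push}

Consider $n\ge2$ agents. At each time $t\in\{1,2,\ldots\}$ they communicate over a directed graph $\mathbb G(t)$ with a self-arc at every vertex. Let $\mathcal N_i(t)$ be the set of in-neighbors of agent $i$. Each agent $j$ assigns a weight $w_{ij}(t)$ to each of its out-neighbors $i$, and $w_{ij}(t)=0$ for $j\notin\mathcal N_i(t)$.

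\begin{assumption}\label{as:net}
There is a $\beta>0$ with $w_{ij}(t)\ge\beta$ for all $j\in\mathcal N_i(t)$, and $\sum_iw_{ij}(t)=1$ for all $j$ and $t$. There is an integer $L$ such that the union of any $L$ consecutive graphs is strongly connected.
\end{assumption}

Define
\begin{equation}\label{eq:y}
y_i(t+1)=\sum_jw_{ij}(t)y_j(t),\quad y_i(1)=1,\qquad
s_{ij}(t)=\frac{w_{ij}(t)y_j(t)}{y_i(t+1)},\qquad \pi_i(t)=\frac{y_i(t)}n .
\end{equation}
In Euclidean space the push-sum ratios obey $z_i(t+1)=\sum_js_{ij}(t)z_j(t)$. The matrix $S(t)=[s_{ij}(t)]$ is row stochastic, and $\pi(t)$ is a probability vector.

\begin{lemma}\label{lem:aps}
{\rm(Lemma 2 and Propositions 1 and 2 in \cite{linliu})} Under Assumption~\ref{as:net}, $\{\pi(t)\}$ is an absolute probability sequence for $\{S(t)\}$, that is, $\pi^\top(t+1)S(t)=\pi^\top(t)$. There is an $\eta\in(0,1]$ with $y_i(t)\ge\eta$ for all $i$ and $t$. As $r\to\infty$, the product $S(t+r-1)\cdots S(t)$ converges to $\1\pi^\top(t)$ exponentially fast, uniformly in $t$.
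\end{lemma}

Consequently there is an integer $\tau\ge1$ such that every product $\Phi=S(t+\tau-1)\cdots S(t)$ satisfies
\begin{equation}\label{eq:overlap}
\sum_j\min\{\Phi_{ij},\Phi_{i'j}\}\ge\frac12\qquad\text{for all }i,i'.
\end{equation}
The network will enter the upper bounds only through $\Gamma=n\tau/\eta$.

\subsection{Hadamard Spaces}

The facts in this subsection can be found in \cite{bh,bacakbook}. A complete metric space $(X,d)$ is a Hadamard space if any $p,p'\in X$ are joined by a geodesic, whose point at fraction $s\in[0,1]$ is written $(1-s)p\oplus sp'$, and
\begin{equation}\label{eq:cat}
d^2\big(q,(1-s)p\oplus sp'\big)\le(1-s)d^2(q,p)+s\,d^2(q,p')-s(1-s)d^2(p,p')\qquad\text{for all }q\in X.
\end{equation}
Geodesics are then unique. A set is convex if it contains the geodesic between any two of its points, and a nonempty closed convex set is again a Hadamard space. A function $\varphi$ is $\lambda$-strongly convex if
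\[
\varphi\big((1-s)p\oplus sp'\big)\le(1-s)\varphi(p)+s\varphi(p')-\tfrac\lambda2s(1-s)d^2(p,p'),
\]
and convex if this holds with $\lambda=0$. The distance to a closed convex set is convex. A continuous convex function attains its minimum if $X$ is bounded or $\lambda>0$, and a minimizer $p$ satisfies
\begin{equation}\label{eq:growth}
\varphi(q)\ge\varphi(p)+\tfrac\lambda2d^2(p,q)\qquad\text{for all }q\in X.
\end{equation}
For a continuous convex $\varphi$ and $\gamma>0$, let $v=\prox_{\gamma\varphi}(z)$ be the unique minimizer of the $1$-strongly convex function $\gamma\varphi+\frac12d^2(\cdot,z)$. By \eqref{eq:growth},
\begin{equation}\label{eq:prox}
d^2(v,q)+d^2(v,z)\le d^2(z,q)-2\gamma\big(\varphi(v)-\varphi(q)\big)\qquad\text{for all }q\in X.
\end{equation}
Taking $q=z$ shows that $d(v,z)\le\gamma G$ if $\varphi$ is $G$-Lipschitz. The barycenter $\bar a$ of $a_1,\ldots,a_n$ is the minimizer of $\sum_id^2(\cdot,a_i)$. It lies in their closed convex hull.

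Our examples rely on Reshetnyak's gluing theorem \cite[Theorem II.11.1]{bh}: if two Hadamard spaces are glued along isometric closed convex subsets, the result with its shortest-path metric is a Hadamard space containing both pieces isometrically. A map defined on a space glued from finitely many pieces is nonexpansive\footnote{A map is nonexpansive if it does not increase any distance.} as soon as it is nonexpansive on each piece. We also use the fact that the fixed points of a nonexpansive map $\rho:X\to X$ form a closed convex set. Indeed, if $p$ and $p'$ are fixed and $x=(1-s)p\oplus sp'$, then \eqref{eq:cat} with $q=\rho(x)$ gives $d(\rho(x),x)=0$.

\subsection{A Key Property}

Given points $v_1,\ldots,v_r$ and positive weights $s_1,\ldots,s_r$ summing to one, start at $v_1$ and, for $j=2,\ldots,r$, move a fraction $s_j/(s_1+\cdots+s_j)$ of the way to $v_j$. Denote the result by $\bigoplus_js_jv_j$. It depends on the order of the points, and any order is allowed below. Induction on $r$ gives
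\begin{equation}\label{eq:jensen}
\varphi\Big(\bigoplus_js_jv_j\Big)\le\sum_js_j\varphi(v_j)\qquad\text{for every convex }\varphi .
\end{equation}
No sum of states is defined in a Hadamard space. The following property replaces its conservation.

\begin{proposition}\label{prop:key}
Let $v_1,\ldots,v_n\in X$ and $z_i=\bigoplus_{j\in\mathcal N_i(t)}s_{ij}(t)v_j$. Then, for every convex $\varphi$ and all $i,i'$,
\[
\sum_i\pi_i(t+1)\varphi(z_i)\le\sum_j\pi_j(t)\varphi(v_j),\qquad
d(z_i,z_{i'})\le\sum_{j,j'}s_{ij}(t)s_{i'j'}(t)\,d(v_j,v_{j'}).
\]
\end{proposition}

{\bf Proof of Proposition~\ref{prop:key}:}
For the first inequality, multiply \eqref{eq:jensen} by $\pi_i(t+1)$, sum over $i$, and use Lemma~\ref{lem:aps}. For the second, apply \eqref{eq:jensen} to each argument of $d$ in turn.
\hfill$\qed$

\section{Proximal-Push}\label{sec:upper}

Each agent $i$ has a private convex cost $f_i$ on a Hadamard space $X$. The goal is to minimize $f=\frac1n\sum_if_i$. Throughout this section, $X$ has finite diameter $D$, each $f_i$ is $G$-Lipschitz, and $z^*$ is a minimizer of $f$. For example, $X$ may be a closed ball in a larger Hadamard space.

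Starting from arbitrary points $z_i(1)$, the agents update $y_i$ by \eqref{eq:y} and set
\begin{equation}\label{eq:alg}
v_j(t)=\prox_{\frac{\alpha(t)}{y_j(t)}f_j}\big(z_j(t)\big),\qquad
z_i(t+1)=\bigoplus_{j\in\mathcal N_i(t)}s_{ij}(t)v_j(t).
\end{equation}
Agent $j$ sends the point $v_j(t)$ and the number $w_{ij}(t)y_j(t)$ to agent $i$, which is all that agent $i$ needs. In Euclidean space, \eqref{eq:alg} is subgradient-push with the subgradient taken at $v_j(t)$. We call it proximal-push. Each agent also keeps the running average
\[
\hat z_i(1)=z_i(1),\qquad \hat z_i(t)=\tfrac{t-1}{t+1}\hat z_i(t-1)\oplus\tfrac2{t+1}z_i(t).
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:net}, the following hold for every agent $i$ and all $T\ge1$.
\begin{itemize}
\item[1)] If $\alpha(t)=\alpha_0/\sqrt t$ with any $\alpha_0>0$, then
\[
f(\hat z_i(T))-f(z^*)\le\frac{D^2/\alpha_0+34\,\Gamma G^2\alpha_0}{\sqrt T}+\frac{16\,\Gamma GD}T.
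\]
\item[2)] If $f$ is $\lambda$-strongly convex with $\lambda>0$ and $\alpha(t)=4/(\lambda(t+1))$, then
\[
f(\hat z_i(T))-f(z^*)\le\frac{336\,\Gamma G^2}{\lambda T},\qquad
d^2(z_i(T),z^*)\le\frac{1680\,\Gamma G^2}{\lambda^2T}.
\]
\end{itemize}
\end{theorem}

The bounds involve neither dimension nor curvature, and the stepsizes involve neither the network nor the horizon. For averaging, the proximal step is itself an interpolation.

\begin{corollary}\label{cor:mean}
Let agent $i$ hold a point $a_i$ of any Hadamard space, and let $D=\max_{i,j}d(a_i,a_j)$. Run \eqref{eq:alg} with $z_i(1)=a_i$, $\alpha(t)=4/(t+1)$, and
\[
v_j(t)=\frac{y_j(t)}{y_j(t)+\alpha(t)}\,z_j(t)\oplus\frac{\alpha(t)}{y_j(t)+\alpha(t)}\,a_j .
\]
Under Assumption~\ref{as:net}, $d^2(z_i(T),\bar a)\le1680\,\Gamma D^2/T$ for all $i$ and $T\ge1$.
\end{corollary}

\subsection{Analysis}

Both stepsize rules make $\alpha(t)$ nonincreasing and $t\alpha(t)$ nondecreasing. We first bound the disagreement $\Delta(t)=\max_{i,i'}d(z_i(t),z_{i'}(t))$.

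\begin{lemma}\label{lem:cons}
For all $i,j$ and $t$, both $\Delta(t)$ and $d(v_j(t),z_i(t))$ are at most
\[
E(t)=\frac{8\Gamma D}t+17\,\Gamma G\alpha(t).
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:cons}:}
Let $M(t)$ be the matrix with entries $d(z_i(t),z_{i'}(t))$. Since $d(v_j(t),z_j(t))\le G\alpha(t)/\eta$, Proposition~\ref{prop:key} gives, entrywise,
\[
M(t+1)\le S(t)M(t)S^\top(t)+\frac{2G\alpha(t)}\eta\1\1^\top .
\]
Iterate this $\tau$ times and let $\Phi$ be as in \eqref{eq:overlap}. The diagonal of $M(t)$ vanishes, so
\[
[\Phi M(t)\Phi^\top]_{ii'}\le\Big(1-\sum_j\Phi_{ij}\Phi_{i'j}\Big)\Delta(t).
\]
By \eqref{eq:overlap} and the Cauchy--Schwarz inequality, the sum is at least $1/(4n)$. Thus
\[
\Delta(t+\tau)\le\Big(1-\frac1{4n}\Big)\Delta(t)+\frac{2\tau G\alpha(t)}\eta .
\]
Apply this inequality $r=\lfloor t/(2\tau)\rfloor$ times, ending at time $t$. All times involved are at least $t/2$, so the stepsizes involved are at most $2\alpha(t)$. Hence
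\[
\Delta(t)\le\Big(1-\frac1{4n}\Big)^rD+16\,\Gamma G\alpha(t).
\]
For $0<x\le1$ we have $(r+1)(1-x)^r\le\sum_{l=0}^r(1-x)^l\le1/x$. The first term is therefore at most $4nD/(r+1)\le8\Gamma D/t$. Adding $G\alpha(t)/\eta\le\Gamma G\alpha(t)$ gives the bound on $d(v_j(t),z_i(t))$.
\hfill$\qed$

{\bf Proof of Theorem~\ref{thm:upper}:}
Let
\[
V(t)=\sum_j\pi_j(t)\,d^2(z_j(t),z^*),\qquad e_i(t)=f(z_i(t))-f(z^*).
\]
Apply \eqref{eq:prox} to agent $j$ with $q=z^*$ and $\gamma=\alpha(t)/y_j(t)$, and multiply by $\pi_j(t)=y_j(t)/n$. The weight $y_j(t)$ cancels in the last term. With Proposition~\ref{prop:key} and then Lemma~\ref{lem:cons}, we get for every $i$
\begin{align}
V(t+1)&\le V(t)-\frac{2\alpha(t)}n\sum_j\big(f_j(v_j(t))-f_j(z^*)\big)\nonumber\\
&\le V(t)-2\alpha(t)e_i(t)+2\alpha(t)GE(t).\label{eq:master}
\end{align}
Also, by \eqref{eq:jensen},
\begin{equation}\label{eq:avg}
f(\hat z_i(T))-f(z^*)\le\frac2{T(T+1)}\sum_{t=1}^Tt\,e_i(t).
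\end{equation}

1) Multiply \eqref{eq:master} by the increasing factor $t/(2\alpha(t))$ and sum by parts, using $0\le V(t)\le D^2$. This gives
\[
\sum_{t=1}^Tt\,e_i(t)\le\frac{D^2T^{3/2}}{2\alpha_0}+8\Gamma GDT+17\,\Gamma G^2\alpha_0T^{3/2},
\]
and \eqref{eq:avg} yields the claim.

2) Along a geodesic of length $l$, the slope of $f$ grows by at least $\lambda l$ and stays in $[-G,G]$. So $D\le2G/\lambda$, and $tE(t)\le84\,\Gamma G/\lambda$. By \eqref{eq:growth}, $\sum_j\pi_j(t)e_j(t)\ge\lambda V(t)/2$. Add one half of \eqref{eq:master} for agent $i$ to one half of its $\pi(t)$-average over all agents:
\[
V(t+1)\le\frac{t-1}{t+1}V(t)-\alpha(t)e_i(t)+2\alpha(t)GE(t).
\]
Multiplying by $t(t+1)$ and summing,
\[
T(T+1)V(T+1)+\frac4\lambda\sum_{t=1}^Tt\,e_i(t)\le\frac{672\,\Gamma G^2T}{\lambda^2}.
\]
The first bound follows from \eqref{eq:avg}. We also obtain $V(T)\le672\,\Gamma G^2/(\lambda^2T)$, the case $T=1$ being covered by $V(1)\le D^2$. The second bound then follows from $d^2(z_i(T),z^*)\le2V(T)+2\Delta^2(T)\le2V(T)+2DE(T)$.
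\hfill$\qed$

{\bf Proof of Corollary~\ref{cor:mean}:}
Let $X$ be the closed convex hull of the data. It has diameter $D$ because balls are convex. On $X$, the function $f_j=\frac12d^2(\cdot,a_j)$ is $1$-strongly convex and $D$-Lipschitz, and $\prox_{\gamma f_j}(z)=\frac1{1+\gamma}z\oplus\frac\gamma{1+\gamma}a_j$. Apply item 2) of Theorem~\ref{thm:upper}.
\hfill$\qed$

\section{The Limit of Averaging}\label{sec:mean}

Corollary~\ref{cor:mean} is much slower than Euclidean push-sum. This section shows that the loss cannot be avoided.

\begin{definition}
Fix $k\ge2$ and data $a_1,\ldots,a_n\in X$. Let $\mathcal H_0=\{a_1,\ldots,a_n\}$, and let $\mathcal H_{t+1}$ be the union of the closed convex hulls of all sets of at most $k$ points of $\mathcal H_t$.
\end{definition}

For $k=2$, the set $\mathcal H_T$ consists of all points obtainable by $T$ layers of geodesic interpolation. Each layer may contain any number of operations, chosen with full knowledge of the space and the data. Larger $k$ permits, for example, exact weighted barycenters of $k$ points. In fact, it permits every operation on $k$ points that is defined in all Hadamard spaces and commutes with isometric embeddings, because such an operation can be carried out inside the closed convex hull of its arguments. In Euclidean space, $\bar a\in\mathcal H_T$ as soon as $k^T\ge n$.

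\begin{theorem}\label{thm:hull}
Let $k\ge2$, $n\ge2k-1$, and $T\ge1$. There are a polyhedral Hadamard space of dimension $2k-1$ and data $a_1,\ldots,a_n$ of diameter $D>0$ such that
\[
d^2(p,\bar a)\ge\frac{D^2}{576\,kT}\qquad\text{for all }p\in\mathcal H_T.
\]
\end{theorem}

The bound has the right order in both $k$ and $T$. Sturm \cite[proof of Theorem 4.7]{sturm} showed that the point $\bigoplus_{l=1}^r\frac1ra_{i_l}$, with independent uniform indices $i_l$, has expected squared distance at most $D^2/r$ from $\bar a$. For $r=1+(k-1)T$ this point belongs to $\mathcal H_T$. Taking $k=2$ shows that Sturm's algorithm is optimal up to a constant factor, already for three points in dimension three.

The same holds in a network of $n\ge3$ agents. An algorithm that performs at most $c$ sequential interpolations per round has worst-case squared error at least $D^2/(1152\,cT)$ after $T$ rounds, whatever its graphs, weights, and memory. The algorithm of Corollary~\ref{cor:mean} has $c\le n$, so its dependence on $T$ is optimal.

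The space in Theorem~\ref{thm:hull} depends on $T$. A single instance, in a space used in practice, already excludes exponential convergence.

\begin{theorem}\label{thm:tree}
In the Billera--Holmes--Vogtmann space of unrooted trees with six leaves,\footnote{A point of this space is a set of pairwise compatible splits of the leaves, each with at least two leaves on both sides, together with a positive length for each split. Two splits are compatible if a side of one is contained in a side of the other. Each compatible set spans a Euclidean orthant, and the shortest-path metric makes the union a Hadamard space \cite{bhv}.} there are three trees, with interior edge lengths in $\{1,2\}$, such that for $k=2$ and every $T\ge1$,
\[
d(p,\bar a)\ge\frac1{3T}\qquad\text{for all }p\in\mathcal H_T.
\]
\end{theorem}

\begin{remark}
These theorems do not apply to algorithms that work in coordinates of a particular space, such as those of \cite{goodwin}. Theorem~\ref{thm:hull} does survive the addition of an oracle that returns some prolongation of a geodesic. Attach a line to every point of the space, and let the oracle prolong each geodesic along the line containing its endpoint. The map that collapses the lines is nonexpansive, and preimages of closed convex sets under it are closed and convex. It therefore sends every point built in $T$ layers into $\mathcal H_T$.
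\end{remark}

\subsection{Analysis}

The space consists of a thin cone with several wings, and the barycenter is the tip of the cone. The data lie in the wings. Each operation must ignore some wings, and we show that this keeps it from moving far toward the tip.

Fix $m>k$ and $b\ge0$. Give $\R^m$ the inner product
\[
\langle x,x'\rangle_b=x^\top x'+b\,(\1^\top x)(\1^\top x'),
\]
with norm $\|\cdot\|_b$. A large $b$ stretches the diagonal and makes the orthant $\R^m_+$ thin. With $\mathbf e_i$ the $i$th unit vector, let
\[
c_i=\1-m\mathbf e_i,\qquad C_i=\{\mu c_i+\xi:\ \mu\ge0,\ \xi\in\R^m_+\},\qquad X_{m,b}=C_1\cup\cdots\cup C_m.
\]
Note that $\1^\top c_i=0$, $\sum_ic_i=0$, and $\|c_i\|_b^2=m(m-1)$. Each $C_i$ is a closed convex cone in which only the $i$th coordinate can be negative. So $C_i\cap C_j=\R^m_+$ for $i\ne j$. We give $X_{m,b}$ the metric obtained by gluing the cones along $\R^m_+$. It is a Hadamard space by Reshetnyak's theorem, and
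\begin{equation}\label{eq:compare}
d(x,x')\ge\|x-x'\|_b,\qquad d(x,0)=\|x\|_b .
\end{equation}
Although $X_{m,b}$ is not a convex subset of $\R^m$, some half-spaces cut convex sets out of it.

\begin{lemma}\label{lem:half}
For every nonzero $g\in\R^m_+$, the set $\{x\in X_{m,b}:\langle g,x\rangle_b\ge1\}$ is closed and convex in $X_{m,b}$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:half}:}
The nearest-point projection of $(\R^m,\|\cdot\|_b)$ onto the half-space $\langle g,x\rangle_b\ge1$ adds a nonnegative multiple of $g$ to each point. Since $g\in\R^m_+$, it maps each $C_i$ nonexpansively into itself. It is therefore a nonexpansive map of $X_{m,b}$, and the set in question is its fixed-point set.
\hfill$\qed$

For $u\ge0$, define
\[
Z_u=\bigcup_{i=1}^m\big\{\mu c_i+\xi:\ \mu\ge0,\ \xi\in\R^m_+,\ \mu+u\,\1^\top\xi\ge1\big\}.
\]
These sets approach the origin as $u$ grows. The next lemma shows that a layer of operations increases $u$ only additively.

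\begin{lemma}\label{lem:step}
If $u\ge b$, the closed convex hull of any $k$ points of $Z_u$ is contained in $Z_{u+1/(m-k)}$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:step}:}
Each of the $k$ points comes with an index $i$ in the definition of $Z_u$. Choose a set $J$ of $m-k$ indices that avoids them all, let $\1_J$ be its indicator vector, and put
\[
\phi(x)=u\,\1^\top x+\frac{\1_J^\top x}{m-k},\qquad g=\frac{\1_J}{m-k}+\frac{u-b}{1+bm}\,\1 .
\]
Then $g+b(\1^\top g)\1=\1_J/(m-k)+u\1$, which means that $\phi(x)=\langle g,x\rangle_b$. Since $u\ge b$, the vector $g$ is nonzero and lies in $\R^m_+$. Moreover, $\phi(c_i)=1$ for $i\notin J$, $\phi(c_i)<1$ for $i\in J$, and
\[
u\,\1^\top\xi\le\phi(\xi)\le\Big(u+\frac1{m-k}\Big)\1^\top\xi\qquad\text{for }\xi\in\R^m_+.
\]
The left inequality gives $\phi\ge1$ at each of the $k$ points. By Lemma~\ref{lem:half}, $\phi(x)\ge1$ for every $x$ in their closed convex hull. Write such a point as $x=\mu c_i+\xi$ with $\mu\ge0$ and $\xi\in\R^m_+$. The right inequality gives
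\[
1\le\phi(x)\le\mu+\Big(u+\frac1{m-k}\Big)\1^\top\xi,
\]
as required.
\hfill$\qed$

\begin{proposition}\label{prop:cone}
Suppose that each data point has the form $\mu c_i$ with $\mu\ge1$, and that the data sum to zero in $\R^m$. Then $\bar a=0$, and every $p\in\mathcal H_T$ satisfies
\[
d(p,\bar a)\ge\bigg(\frac1{\sqrt{m-1}}+\frac{b+T/(m-k)}{\sqrt{b+1/m}}\bigg)^{-1}.
\]
\end{proposition}

{\bf Proof of Proposition~\ref{prop:cone}:}
By \eqref{eq:compare},
\[
\sum_jd^2(x,a_j)\ge\sum_j\|x-a_j\|_b^2=n\|x\|_b^2+\sum_jd^2(0,a_j),
\]
so $\bar a=0$. The data lie in $Z_b$, and Lemma~\ref{lem:step} gives $\mathcal H_T\subset Z_u$ with $u=b+T/(m-k)$. Write $p=\mu c_i+\xi$ with $\mu+u\1^\top\xi\ge1$. All coordinates of $p$ except the $i$th are at least $\mu$, so $\|p\|_b^2\ge(m-1)\mu^2$. Since $\1^\top p=\1^\top\xi$, the Cauchy--Schwarz inequality gives $\|p\|_b^2\ge(b+1/m)(\1^\top\xi)^2$. Substitute these two bounds into $\mu+u\1^\top\xi\ge1$.
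\hfill$\qed$

Both theorems follow by choosing the parameters.

{\bf Proof of Theorem~\ref{thm:hull}:}
Take $m=2k-1$ and $b=T/(k-1)$. Divide the $n$ data points into $m$ groups with sizes $n_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Place group $i$ at $\mu_ic_i$, where $\mu_i=\lceil n/m\rceil/n_i\in[1,2]$. The data sum to zero, and
\[
D^2\le16\,m(m-1)\le64\,k(k-1).
\]
Since $1/(m-1)\le b$ and $T/(m-k)=b$, Proposition~\ref{prop:cone} gives $d(p,\bar a)\ge1/(3\sqrt b)$. Hence
\[
d^2(p,\bar a)\ge\frac{k-1}{9T}\ge\frac{D^2}{576\,kT},
\]
which is the claim.
\hfill$\qed$

{\bf Proof of Theorem~\ref{thm:tree}:}
Assign splits to the six half-axes of $\R^3$ as follows.
\begin{center}
\begin{tabular}{cccc}
 & axis 1 & axis 2 & axis 3\\
positive & $12|3456$ & $34|1256$ & $56|1234$\\
negative & $134|256$ & $356|124$ & $125|346$
\end{tabular}
\end{center}
Two of these splits are incompatible exactly when they share an axis or are both negative. The trees using only these splits therefore form the set of vectors with at most one negative coordinate. Setting the lengths of all other splits to zero retracts tree space onto this set without lengthening any path. So the set, with its own shortest-path metric, embeds isometrically in tree space.

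That metric is obtained by gluing the three cones $\{x:x_j\ge0\text{ for }j\ne i\}\supset C_i$ along $\R^3_+$. Distances within a cone are Euclidean, and the distance between points $x,x'$ of different cones is $\min_{\xi\in\R^3_+}(\|x-\xi\|_0+\|\xi-x'\|_0)$. The same description holds for $X_{3,0}$, which is thus a closed convex subset of tree space. Apply Proposition~\ref{prop:cone} to the three trees $(-2,1,1)$, $(1,-2,1)$, and $(1,1,-2)$. It gives $d(p,\bar a)\ge(1/\sqrt2+\sqrt3\,T)^{-1}\ge1/(3T)$.
\hfill$\qed$

\section{The Limit of Optimization}\label{sec:lower}

For general costs, the restriction to convex hulls can be dropped.

\begin{definition}
In a black-box algorithm with budget $Q\ge1$, the agents know the space $X$, the graph sequence, and their own labels, and they may share randomness. In each round, agent $i$ makes up to $Q$ adaptive oracle calls. A call returns $f_i(p)$ and $\prox_{\gamma f_i}(p)$ for any chosen $p\in X$ and $\gamma>0$. The agent then sends arbitrary messages to its out-neighbors. After $T$ rounds and up to $Q$ further calls, each agent outputs a point of $X$.
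\end{definition}

\begin{theorem}\label{thm:lower}
Fix $n\ge2$, any graph sequence, integers $T,Q\ge1$, and $G>0$. Let $N=T+3$.
\begin{itemize}
\item[1)] For each $D>0$ there is a compact two-dimensional Hadamard space of diameter at most $D$ with the following property. For every black-box algorithm with budget $Q$, there are convex $G$-Lipschitz costs such that, with probability at least $1/2$, every output $p$ satisfies
\[
f(p)-f(z^*)\ge\frac{GD}{20\sqrt N}.
\]
\item[2)] For each $\lambda>0$ there is a compact two-dimensional Hadamard space in which the same holds with $\lambda$-strongly convex $G$-Lipschitz costs and the bound
\[
f(p)-f(z^*)\ge\frac{G^2}{200\,\lambda N}.
\]
\end{itemize}
Moreover, for each $L$ there is a graph sequence satisfying Assumption~\ref{as:net} for which both statements hold with $N=3+\lfloor4T/(nL)\rfloor$.
\end{theorem}

The bounds do not depend on $Q$, and they hold even for two agents that talk in every round. Thus both rates of proximal-push have the optimal order in $T$ on every graph sequence satisfying Assumption~\ref{as:net}. If labels and long messages are allowed, the dependence on the network can be matched too.

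\begin{corollary}\label{cor:minimax}
Let $T\ge nL$. In the worst case over Hadamard spaces and over graph sequences satisfying Assumption~\ref{as:net}, the best expected error that a black-box algorithm can guarantee is, up to absolute constants,
\[
GD\sqrt{\frac{nL}T}\quad\text{for convex costs},\qquad\frac{G^2nL}{\lambda T}\quad\text{for $\lambda$-strongly convex costs}.
\]
\end{corollary}

\subsection{Analysis}

Alternating projections between two lines at a small angle $\theta$ need about $1/\theta^2$ steps to approach the intersection. In the plane one can skip ahead. We let the space branch after every step of this zigzag, so that skipping ahead requires guessing a branch. The branching occurs along segments perpendicular to one of the two lines, so the owner of that line cannot find the next branch alone.

Let $K=N-2$, let $R>0$, and choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/N$. In the plane, put
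\[
p_\ell=R\cos^\ell\theta\cdot(1,0)\quad\text{for even }\ell,\qquad
p_\ell=R\cos^\ell\theta\cdot(\cos\theta,\sin\theta)\quad\text{for odd }\ell .
\]
Let $P$ be the right triangle with vertices $0,p_0,p_1$, and let $A=[0,p_0]$ and $B=[0,p_1]$. Each $p_{\ell+1}$ is the orthogonal projection of $p_\ell$ onto the other one of these two sides. Define
\[
P_\ell=\{x\in P:\ x^\top p_{\ell+1}\ge\|p_{\ell+1}\|^2\},\qquad 0\le\ell\le K.
\]
This is the closed convex set that remains when the corner at $0$ is cut off along $[p_\ell,p_{\ell+1}]$. In particular, $[p_0,p_1]=P_0\subset P_1\subset\cdots\subset P_K$.

Let $H=2n(Q(T+1)+1)$. For each word $\omega\in\{1,\ldots,H\}^{K+1}$, take a copy $P\times\{\omega\}$ of $P$, called a sheet. For distinct words whose longest common prefix has length $\ell$, identify $(x,\omega)$ with $(x,\omega')$ for all $x\in P_\ell$. Call the resulting space $X$. If the sheets are added one at a time, each new sheet meets the earlier ones in a single set $P_\ell$, which lies in one earlier sheet. By Reshetnyak's theorem, $X$ is a compact Hadamard space. The point $p_0$ belongs to all sheets and is within distance $R$ of every point, so $X$ has diameter at most $2R$.

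For $F\in\{A,B\}$, write
\[
F_\omega=F\times\{\omega\},\qquad F^\ell_\omega=(F\cap P_\ell)\times\{\omega\}.
\]
As a subset of $X$, the segment $F^\ell_\omega$ depends only on the first $\ell$ letters of $\omega$. For a closed convex set $Y\subset X$, let
\[
g_Y=\frac G2\,d(\cdot,Y)+\frac\lambda2\,d^2(\cdot,p_0),
\]
with $\lambda=0$ in case 1).

\begin{lemma}\label{lem:local}
Let $0\le\ell\le K$, and let $F=A$ if $\ell$ is odd and $F=B$ if $\ell$ is even. Suppose that $p$ lies in a sheet whose word differs from $\omega$ in one of the first $\ell+1$ letters. Then $d(p,F_\omega)=d(p,F^\ell_\omega)$, and every oracle call at $p$ has the same answer for $g_{F_\omega}$ as for $g_{F^\ell_\omega}$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:local}:}
Let $\Pi$ be the planar nearest-point projection onto $P_\ell$. On the sheets whose words agree with $\omega$ in the first $\ell+1$ letters, set $\rho(x,\omega')=(\Pi x,\omega)$. On all other sheets, let $\rho$ be the identity. A point lying in sheets of both kinds has $x\in P_\ell$, and there the two definitions agree. Hence $\rho$ is a nonexpansive map of $X$ that fixes $p$ and $p_0$.

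The side $F$ contains $p_{\ell+1}$ and is perpendicular to the cut $[p_\ell,p_{\ell+1}]$. So $\Pi$ sends $F\setminus P_\ell$ to $p_{\ell+1}$, and $\rho(F_\omega)=F^\ell_\omega$. It follows that
\begin{equation}\label{eq:sandwich}
d(\rho(q),F^\ell_\omega)\le d(q,F_\omega)\le d(q,F^\ell_\omega)\qquad\text{for all }q\in X.
\end{equation}
Taking $q=p$ proves that the two distances, and hence the two function values, are equal. Now let
\[
\Psi=\gamma g_{F_\omega}+\tfrac12d^2(\cdot,p),\qquad\Psi'=\gamma g_{F^\ell_\omega}+\tfrac12d^2(\cdot,p).
\]
Since $\rho$ does not increase distances to $p$ or $p_0$, \eqref{eq:sandwich} gives $\Psi'(\rho(q))\le\Psi(q)\le\Psi'(q)$ for all $q$. Thus the minimizer of $\Psi'$ also minimizes $\Psi$.
\hfill$\qed$

{\bf Proof of Theorem~\ref{thm:lower}:}
Let $\mathcal A$ consist of the first $\lceil n/3\rceil$ agents and $\mathcal B$ of the last $\lceil n/3\rceil$ agents. These sets are disjoint. Draw $\omega$ uniformly at random. Give the cost $g_{A_\omega}$ to the agents in $\mathcal A$, the cost $g_{B_\omega}$ to those in $\mathcal B$, and the cost $\frac\lambda2d^2(\cdot,p_0)$ to the rest. With $\nu=\lceil n/3\rceil/n\ge1/3$,
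\begin{equation}\label{eq:f}
f=\frac{G\nu}2\big(d(\cdot,A_\omega)+d(\cdot,B_\omega)\big)+\frac\lambda2d^2(\cdot,p_0),\qquad f(z^*)\le f(0,\omega)=\frac{\lambda R^2}2 .
\end{equation}

We first count the letters that an agent can learn. Set $\ell_i(1)=1$ for $i\in\mathcal A$ and $\ell_i(1)=0$ otherwise. Let $\ell_i(t+1)$ be $\max_{j\in\mathcal N_i(t)}\ell_j(t)$, rounded up to an odd integer if $i\in\mathcal A$ and to an even integer if $i\in\mathcal B$. These levels depend only on the graphs. The largest level grows by at most one per round, so $\ell_i(T+1)\le T+1=K$.

For the last assertion of the theorem, let $\mathbb G(t)$ be the bidirectional path $1,\ldots,n$ when $L$ divides $t$, and let it have only self-arcs otherwise. The distance from $\mathcal A$ to $\mathcal B$ along the path is $n-2\lceil n/3\rceil+1\ge n/4$. A new largest level appears only after the previous one has traveled from one group to the other. Hence $\ell_i(T+1)\le1+\lfloor4T/(nL)\rfloor$, which is again $K$.

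Next consider a modified run, in which the final calls and the outputs count as round $T+1$. In round $t$, the oracle of an agent $i\in\mathcal A\cup\mathcal B$ uses $F_\omega^{\ell_i(t)}$ in place of its segment $F_\omega$. Levels never decrease along a message or in time. By induction, everything agent $i$ sees or does in round $t$ of the modified run is a function of the algorithm's randomness and the first $\ell_i(t)$ letters of $\omega$.

To each point of $X$ assign the lexicographically first word whose sheet contains it. Call a query or output of agent $i$ in round $t$ lucky if its word agrees with $\omega$ in letter $\ell_i(t)+1$. In the modified run, each query or output is lucky with probability at most $1/H$, and there are at most $H/2$ of them. So with probability at least $1/2$, none is lucky. On that event, Lemma~\ref{lem:local}, applied to the calls in order, shows that the true run coincides with the modified run. By averaging, there is a fixed $\omega$ for which this event has probability at least $1/2$.

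On the same event, each output $p$ lies in a sheet other than that of $\omega$. Let $F$ be the side containing $p_{K+1}$, and let $F'$ be the other side. Use Lemma~\ref{lem:local} with $\ell=K$, and note that the map $(x,\omega')\mapsto x$ is nonexpansive. This gives
\[
d(p,F_\omega)+d(p,F'_\omega)\ge d(F^K_\omega,F'_\omega)\ge R\cos^{K+1}\theta\,\sin\theta
=\frac R{\sqrt N}\Big(1-\frac1N\Big)^{(N-1)/2}\ge\frac R{\sqrt{eN}} .
\]
With \eqref{eq:f},
\[
f(p)-f(z^*)\ge\frac{G\nu R}{2\sqrt{eN}}-\frac{\lambda R^2}2 .
\]

1) Take $\lambda=0$ and $R=D/2$. The right side is at least $GD/(12\sqrt{eN})\ge GD/(20\sqrt N)$.

2) Take $R=G\nu/(2\lambda\sqrt{eN})$. Then $\lambda R\le G/2$, so every cost is $G$-Lipschitz and $\lambda$-strongly convex. The right side equals $G^2\nu^2/(8e\lambda N)\ge G^2/(200\lambda N)$.
\hfill$\qed$

{\bf Proof of Corollary~\ref{cor:minimax}:}
The lower bounds follow from the last assertion of Theorem~\ref{thm:lower}, since $N\le7T/(nL)$. For the upper bounds, note that a message relayed by everyone reaches a new agent in every $L$ rounds until it has reached them all. So $nL$ rounds simulate one step of \eqref{eq:alg} on the complete graph with weights $1/n$. Let all agents start at the same point and combine the points $v_j$ in the same order. Then $y_i(t)=1$ and $\Delta(t)=0$, so Lemma~\ref{lem:cons}, and with it Theorem~\ref{thm:upper}, holds with $\Gamma=1$. Apply that theorem for $\lfloor T/(nL)\rfloor$ steps, with $\alpha_0=D/G$ in the convex case.
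\hfill$\qed$

\section{Concluding Remarks}

Absolute probability sequences give quadratic comparison functions for linear consensus \cite{touri}, and Lin and Liu \cite{linliu} made the sequence explicit for push-sum. We have shown that their tool needs only convexity along geodesics. In that generality, the rates $O(1/\sqrt t)$ and $O(1/t)$ are limits of communication, which further oracle calls cannot overcome. Averaging by interpolation obeys the same limit as strongly convex optimization.

Two questions remain. The first concerns the network. Proximal-push has the optimal dependence on the number of rounds, but its factor $\Gamma$ can be exponential in $n$, as in Euclidean push-sum, while Corollary~\ref{cor:minimax} uses labels and long messages. We do not know whether anonymous agents that send one point per round can approach the factor $nL$. The second concerns particular spaces. Our hard instances are polyhedral, and they say nothing against faster methods on a manifold with bounded curvature. For tree space, Theorem~\ref{thm:tree} and Sturm's bound place the number of interpolation layers needed for accuracy $\varepsilon$ between the orders $1/\varepsilon$ and $1/\varepsilon^2$, and the exact order is open.

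\begin{thebibliography}{99}

\bibitem{push} D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In {\em IEEE Symposium on Foundations of Computer Science}, 2003.

\bibitem{nedic} A.~Nedi\'c and A.~Olshevsky. Distributed optimization over time-varying directed graphs. {\em IEEE Transactions on Automatic Control}, 60(3), 2015.

\bibitem{nedic2016} A.~Nedi\'c and A.~Olshevsky. Stochastic gradient-push for strongly convex functions on time-varying directed graphs. {\em IEEE Transactions on Automatic Control}, 61(12), 2016.

\bibitem{linliu} Y.~Lin and J.~Liu. An analysis tool for push-sum based distributed optimization. arXiv preprint, April 2023.

\bibitem{lan} G.~Lan, S.~Lee, and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. {\em Mathematical Programming}, 180, 2020.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291, 2018.

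\bibitem{kovalev} D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.

\bibitem{bh} M.~R.~Bridson and A.~Haefliger. {\em Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{bacakbook} M.~Ba\v c\'ak. {\em Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, 2014.

\bibitem{bhv} L.~J.~Billera, S.~P.~Holmes, and K.~Vogtmann. Geometry of the space of phylogenetic trees. {\em Advances in Applied Mathematics}, 27(4), 2001.

\bibitem{sturm} K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. {\em Contemporary Mathematics}, 338, 2003.

\bibitem{lim} Y.~Lim and M.~P\'alfia. Weighted deterministic walks for the least squares mean on Hadamard spaces. {\em Bulletin of the London Mathematical Society}, 46(3), 2014.

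\bibitem{bacak} M.~Ba\v c\'ak. Computing medians and means in Hadamard spaces. {\em SIAM Journal on Optimization}, 24(3), 2014.

\bibitem{mop} E.~Miller, M.~Owen, and J.~S.~Provan. Polyhedral computational geometry for averaging metric phylogenetic trees. {\em Advances in Applied Mathematics}, 68, 2015.

\bibitem{goodwin} A.~Goodwin, A.~S.~Lewis, G.~L\'opez-Acedo, and A.~Nicolae. Convex optimization on CAT(0) cubical complexes. {\em Advances in Applied Mathematics}, 2025.

\bibitem{tron} R.~Tron, B.~Afsari, and R.~Vidal. Riemannian consensus for manifolds with bounded curvature. {\em IEEE Transactions on Automatic Control}, 58(4), 2013.

\bibitem{gossip} A.~Bellachehab and J.~Jakubowicz. Random pairwise gossip on CAT($\kappa$) metric spaces. In {\em Geometric Science of Information}, 2015.

\bibitem{cai} Z.~Cai, E.~Sahinoglu, and S.~Shahrampour. Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds. arXiv:2609.13646, 2026.

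\bibitem{dmi} Nearly optimal regret for decentralized online Riemannian optimization. arXiv:2612.16122, 2026.

\bibitem{lubiw} A.~Lubiw, D.~Maftuleac, and M.~Owen. Shortest paths and convex hulls in 2D complexes with non-positive curvature. {\em Computational Geometry}, 89, 2020.

\bibitem{lytchak} A.~Lytchak and A.~Petrunin. About every convex set in any generic Riemannian manifold. {\em Journal f\"ur die reine und angewandte Mathematik}, 782, 2022.

\bibitem{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In {\em Advances in Neural Information Processing Systems}, 2015.

\bibitem{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{hamilton} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In {\em Advances in Neural Information Processing Systems}, 2021.

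\bibitem{cb} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In {\em Conference on Learning Theory}, 2022.

\bibitem{touri} B.~Touri and A.~Nedi\'c. Product of random stochastic matrices. {\em IEEE Transactions on Automatic Control}, 59(2), 2014.

\end{thebibliography}
\end{document}
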